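\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{The Rank Cost of the Simplex Constraint in\\ Block-Term Hyperspectral Unmixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperspectral unmixing with the {\sf LL1} block-term model represents each abundance map by a low-rank matrix and requires each pixel to lie in the probability simplex. The model is justified by the observation that every true map is close to its truncated singular value decomposition. This work asks whether such maps are also close to the set on which both constraints hold. They need not be. There are $n\times n$ scenes arbitrarily close to rank $n^{\epsilon}$ on which simplex-valued maps of rank $cn$ do essentially no better than constant maps. Over all scenes, simplex-valued maps of rank $M$ asymptotically match the unconstrained rank-$L$ error if and only if $\log M/\sqrt L\to\infty$. For two natural families of scenes driven by a rank-$L$ field, we determine the limiting error exactly. The rank budget acts as a bandwidth, equal to $2\log M/(\pi\sqrt L)$ in one family and to $\log M/(\log L\sqrt{2\log(n/M)})$ in the other. The same laws hold for the nuclear norm relaxation.
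\end{abstract}

\section{Introduction}

A pixel of a hyperspectral image usually covers several materials. {\it Hyperspectral unmixing} (HU) recovers the spectra of these materials and their proportions in each pixel. The proportions of one material, arranged over the image, form its {\it abundance map}.

When the maps have low rank, the image is a block-term tensor with multilinear rank-$(L,L,1)$ terms, called an {\sf LL1} tensor \cite{DL08}. Qian {\it et al.} brought this model to HU \cite{Qian17}. It is attractive because its uniqueness theory needs no pure pixels \cite{DL08,DD20}. Ding, Fu and Zhao \cite{DFZ} made the abundance maps themselves the optimization variables. Their GradPAPA algorithm is built on projections onto the set of maps that are nonnegative, sum to one, and obey a rank or nuclear norm bound.

The evidence for this feasible set is gathered one map at a time. In \cite[Table I]{DFZ}, fifty principal components carry between $89\%$ and $95\%$ of the energy of each of five maps. The true maps thus satisfy the simplex constraint exactly and the rank constraint approximately. But an estimator confined to the feasible set can be accurate only if the true maps are near the {\it intersection} of the two constraint sets. This suggests a question that appears not to have been studied: {\it if every abundance map is close to rank $L$, what rank do simplex-valued maps need in order to be equally close?}

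\noindent{\bf Contributions}: We answer this question for worst-case scenes and for random ones.

\noindent$\bullet$ {\bf A Sharp Threshold for Arbitrary Scenes.} At rank $M$, the best feasible squared error exceeds the unconstrained rank-$L$ error by $O(L/\log^2M)$, whatever the image size. No rank of the form $\exp(O(\sqrt L))$ suffices in general, even to match that error within a constant factor.

\noindent$\bullet$ {\bf Exact Error Laws.} For scenes that are pointwise functions of a complete or a random rank-$L$ field, we reduce the nonconvex matrix problem to a convex approximation problem in one variable. This gives the limiting error with exact constants.

\noindent$\bullet$ {\bf The Largest Possible Gap.} We exhibit scenes on which nonnegativity alone and sum-to-one alone are each harmless at rank $n^\epsilon$. Together they force nearly the largest possible error up to rank $cn$.

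\noindent{\bf Notation.} The number of materials $R\ge2$ is fixed, $\Delta\subset\R^R$ is the probability simplex, and $|\cdot|$ is the Euclidean norm. For $I\times J$ matrices, $\langle A,B\rangle=(IJ)^{-1}\sum_{i,j}A_{ij}B_{ij}$. A tuple $X=(X_1,\dots,X_R)$ of matrices has pixels $X(i,j)\in\R^R$ and mean square $\|X\|^2=\sum_r\langle X_r,X_r\rangle$. The norms $\|\cdot\|_{\op}$, $\|\cdot\|_*$, $\|\cdot\|_F$ are not normalized. Functions act on matrices entrywise. We write $\gamma_2(A)$ for the minimum of $\max_{i,j}|a_i||b_j|$ over factorizations $A_{ij}=a_i^\top b_j$. This is a norm, and it is submultiplicative under entrywise products. The variable $Z$ is standard Gaussian, and logarithms are natural. Constants $C$ may change from line to line and never depend on $I,J,n,L$ or $M$.

\section{Preliminary}

\subsection{The Feasible Sets of {\sf LL1}-Based HU}
The linear mixture model writes the image as $\sum_rS_r\circ c_r$, with spectra $c_r$ and abundance maps $S_r\in\R^{I\times J}$. We call a tuple a {\it scene} if all its pixels lie in $\Delta$. The two feasible sets of \cite{DFZ} are
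\begin{align*}
\mathcal S_M&=\{\text{scenes }X:\ \operatorname{rank}X_r\le M\text{ for all }r\},\\
\mathcal S_M^*&=\{\text{scenes }X:\ \|X_r\|_*\le\sqrt{MIJ}\text{ for all }r\}.
\end{align*}
We have scaled the nuclear norm radius so that $\mathcal S_M\subset\mathcal S_M^*$.

\begin{Def}
For a scene $S$, let
\[
e_L(S)=\min_{\operatorname{rank}X_r\le L}\|S-X\|^2,\qquad
E_M(S)=\min_{X\in\mathcal S_M}\|S-X\|^2,\qquad
E_M^*(S)=\min_{X\in\mathcal S_M^*}\|S-X\|^2 .
\]
\end{Def}

The error $e_L$ can be read off the singular values. The errors $E_M$ and $E_M^*$ bound from below the abundance error of every estimator with feasible output, even one that knows the spectra and sees no noise. The constant scene $\one/R$ shows that $E_M^*\le E_M\le1-1/R$.

Two variants of our question are easy. If only sum-to-one is required, project each pixel of the truncated SVD onto the hyperplane $\one^\top x=1$. This gives rank at most $RL+1$ and error at most $e_L$. If the truncated SVD is accurate in {\it every} pixel, a further small shrinkage restores nonnegativity (Lemma~\ref{lem:repair}). The difficulty comes from the few pixels at which it is inaccurate.

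\subsection{Existing Results}
Low-rank approximation with nonnegative or bounded entries has been studied for its algorithms and its identifiability \cite{KIP14,SN20,VGL}. Alternating projections are known to be quasioptimal near a transversal intersection point \cite{Bud}. That guarantee is local, with constants that depend on the point, so it does not bound $E_M$ in terms of $e_L$.

The closest results come from communication complexity. Razborov \cite{Raz} and Sherstov \cite{She} bound the nuclear norm of bounded matrices from below by reduction to polynomial approximation. It is a known consequence of \cite{Raz} that a bounded matrix deciding the gap Hamming problem on $L$ bits has rank $\exp(\Omega(\sqrt L))$. This anticipates the {\it order} of the exponent in Theorem~\ref{thm:complete}, but not its constant or the limiting error. G\'al and Syed \cite{GS} give $O(\sqrt L\log L)$-qubit protocols for Boolean matrices that are entrywise close to rank $L$. Theorem~\ref{thm:worst} also starts from the square-root relation between rank and factorization norms, but assumes only closeness in mean square.

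We borrow three further ideas. Rank reduction through $\gamma_2$ is from \cite{LS}. Our use of Riesz products is in the spirit of M\'ela \cite{Mela}. The correspondence between rank $L^D$ and polynomial degree $D$ is familiar for unconstrained inner-product kernels \cite{GMMM}.

\section{Approximation by Feasible Abundance Maps}

\subsection{Arbitrary Scenes}

\begin{Theorem}\label{thm:worst}
(a) There is $C=C(R)$ such that, for every scene of any size and all $L\ge1$, $M\ge2$,
\[
E_M(S)\le e_L(S)+\frac{CL}{\log^2M}.
\]
(b) If $M=M(L)$ satisfies $\log M=O(\sqrt L)$, then for every $A\ge1$ there are scenes $S^{(L)}$ with
\[
\liminf_{L\to\infty}\big[E_M^*(S^{(L)})-A\,e_L(S^{(L)})\big]>0 .
\]
Consequently, $\sup_S[E_M(S)-e_L(S)]\to0$ as $L\to\infty$ if and only if $\log M/\sqrt L\to\infty$. The same holds for $E_M^*$.
\end{Theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:complete}. Part (b) comes from an exact formula, to which we turn next.

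\subsection{Field-Driven Scenes}
Fix a Lipschitz function $F:\R\to\Delta$. Given unit vectors $u_i,v_j\in\R^L$, put
\[
G_{ij}=\sqrt L\,u_i^\top v_j,\qquad S=F(G).
\]
One may think of $G$ as a rank-$L$ environmental variable, and of $F$ as the response of the ground cover to it.

\begin{Def}
In the {\it complete scene}, the $u_i$ and the $v_j$ each run through $\{\pm L^{-1/2}\}^L$. In the {\it random scene}, $I=J=n$ and all the vectors are independent and uniform on the unit sphere.
\end{Def}

In both cases a typical entry of $G$ is asymptotically standard Gaussian. Set
\[
m=\E F(Z),\qquad a=\E[ZF(Z)],\qquad V=\E|F(Z)-m|^2 .
\]
Constant maps achieve error $V+o(1)$, and the maps $m_r+a_rG$ give
\begin{equation}\label{eq:linear}
e_{L+1}(S)\le V-|a|^2+o(1).
\end{equation}

For $\sigma\ge0$, let $\mathcal B_\sigma$ be the set of functions $g:\R\to\Delta$ whose coordinates extend to entire functions with $|g_r(z)|\le e^{\sigma|\im z|}$. By the Paley--Wiener--Schwartz and Phragm\'en--Lindel\"of theorems, these are exactly the $\Delta$-valued functions with Fourier transform supported in $[-\sigma,\sigma]$, up to null sets. Define
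\[
\Phi(\sigma)=\min_{g\in\mathcal B_\sigma}\E|F(Z)-g(Z)|^2 .
\]
Montel's theorem shows that the minimum is attained and that $\Phi$ is right-continuous. Replacing $g(x)$ by $g(cx)$ with $c\uparrow1$ shows that it is left-continuous. Also $\Phi(0)=V$.

\begin{Theorem}\label{thm:complete}
For the complete scene, let $L\to\infty$ and
\[
\frac2\pi\cdot\frac{\log M}{\sqrt L}\to\sigma\in[0,\infty).
\]
Then $E_M(S)$ and $E_M^*(S)$ both converge to $\Phi(\sigma)$.
\end{Theorem}

The proof is in Appendix~\ref{app:complete}. The constant $2/\pi$ comes from the conformal map of the unit disc onto a strip, which appears in both the construction and the lower bound.

\subsection{Random Scenes}
The complete scene has side $2^L$. The obstruction persists for much smaller images, but the law changes. Define
\[
\Psi(D,T)=\min_p\E\big[|F(Z)-p(Z)|^2\,1_{|Z|\le T}\big],
\]
where $p$ ranges over $\R^R$-valued polynomials of degree at most $D$ with $p([-T,T])\subset\Delta$. For $0<b<1$, put
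\[
D_b=\lfloor b\log n/\log L\rfloor,\qquad T_b=\sqrt{2(1-b)\log n}.
\]

\begin{proposition}\label{pro:sandwich}
For the random scene, let $M=n^{\beta+o(1)}$ and $\log L\ge c\sqrt{\log n}$ for some $c>0$. Fix $0<b<\beta<b'<1$. With probability tending to one,
\[
\Psi(D_{b'},T_{b'})-\frac C{\log n}\le E_M^*(S)\le E_M(S)\le\Psi(D_b,T_b)+\frac C{\log n}.
\]
\end{proposition}

A rank budget $M$ therefore buys two things. It buys polynomials in $G$ of degree about $\log M/\log L$. It also buys the repair of about $M$ pixels per row, namely those with $|G_{ij}|>\sqrt{2\log(n/M)}$. The lower bound says that no feasible maps do better, however they depend on the realized scene.

\begin{Theorem}\label{thm:random}
For the random scene, the following limits hold in probability as $n\to\infty$, both for $E_M$ and for $E_M^*$.

(a) If $M=n^{\beta+o(1)}$ with $0<\beta<1$, and $\log L/\sqrt{\log n}\to\lambda\in(0,\infty)$, then
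\[
E_M(S)\to\Phi\Big(\frac{\beta}{\lambda\sqrt{2(1-\beta)}}\Big).
\]

(b) If $L=n^{\alpha+o(1)}$ and $M=n^{\beta+o(1)}$, where $0<\alpha<\beta<1$ and $\beta/\alpha$ is not an integer, then
\[
\sqrt{2\log(n/M)}\,\big(V-E_M(S)\big)\to2\kappa_{\lfloor\beta/\alpha\rfloor},
\]
where $\kappa_D=\max\{a^\top q'(0):\ \deg q\le D,\ q([-1,1])\subset\Delta,\ q(0)=m\}$.

(c) If $L\ge n^\alpha$ for some $\alpha>0$, and $M=o(n)$, then $E_M(S)\to V$.
\end{Theorem}

The proofs are in Appendices~\ref{app:sandwich} and~\ref{app:random}.

\begin{remark}
The nuclear norm radius used in \cite{DFZ} is $1.5$ times the largest dimension of the tensor. For square images with at most $n$ bands, the resulting set lies inside $\mathcal S^*_3$, so part (c) applies to it.
\end{remark}

\begin{remark}
Our lower bounds concern exactly feasible maps. The inner loop of GradPAPA stops after a few alternating projections, so it satisfies the rank constraint only approximately. The difference can be large. Each scene above is exactly simplex-valued and has rank residual $e_M(S)$, which may be far smaller than its squared distance $E_M(S)$ to the feasible set.
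\end{remark}

\section{Examples}

\subsection{Two Materials With Saturation}
Let $f_\tau(x)=\max\{-1,\min\{1,x/\tau\}\}$ and
\begin{equation}\label{eq:clip}
F=\big(\tfrac12(1+f_\tau),\ \tfrac12(1-f_\tau)\big).
\end{equation}
For $\tau=3$, fewer than $0.3\%$ of the pixels saturate. Since $\E(|Z|-3)_+^2<5\cdot10^{-4}$, inequality \eqref{eq:linear} shows that $L+1$ principal components asymptotically explain more than $99.9\%$ of the variance. Yet for $L\ge n^\alpha$, feasible maps of rank $o(n)$ explain a vanishing fraction of it.

The constant in Theorem~\ref{thm:random}(b) is explicit here. We have $m=(\frac12,\frac12)$ and $a=(a_1,-a_1)$ with $a_1=\mathbb P(|Z|<\tau)/(2\tau)$. Hence $\kappa_D/a_1$ is the largest derivative at $0$ of a polynomial of degree at most $D$ that vanishes at $0$ and is bounded by $1$ on $[-1,1]$. Let $d$ be the largest odd integer with $d\le D$. Bernstein's inequality, applied to the odd part, bounds this derivative by $d$, and a Chebyshev polynomial attains it. Thus
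\[
E_M(S)=V-\frac{(2a_1+o(1))\,d}{\sqrt{2\log(n/M)}}.
\]
The leading coefficient jumps when the rank passes $L^3,L^5,L^7,\dots$

\subsection{The Largest Possible Gap}

\begin{corollary}
For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, some $n\times n$ scene $S$ has the following properties. It is within squared distance $\epsilon$ of a nonnegative tuple of ranks at most $n^\epsilon$. It is also within squared distance $\epsilon$ of a sum-to-one tuple of ranks at most $n^\epsilon$. However,
\[
E^*_{\lfloor cn\rfloor}(S)\ge1-1/R-\epsilon .
\]
\end{corollary}

\begin{proof}
Split $\R$ into $R$ intervals of equal Gaussian measure. Let $F$ equal the $r$-th vertex of $\Delta$ on most of the $r$-th interval, so that $V>1-1/R-\epsilon$. Polynomials are dense in Gaussian $L^4$. Approximating $\sqrt{F_r}$ therefore gives polynomials $Q_r$, of degree at most some $k\ge1$, with $\sum_r\E(F_r(Z)-Q_r(Z)^2)^2<\epsilon$.

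Take the random scene with $L=\lceil n^{\epsilon/(4k)}\rceil$. The maps $Q_r(G)^2$ are nonnegative and have rank at most $2L^{2k}\le n^\epsilon$. Their error is below $\epsilon$ with probability tending to one, by the properties of $G$ in Appendix~\ref{app:sandwich}. Projecting each pixel onto $\one^\top x=1$ increases neither the degree bound nor the error.

If no $c$ worked, the claim would fail for $c=1/j$ at sizes $n_j\ge j$ increasing to infinity. The ranks $\lfloor n_j/j\rfloor$ would then contradict Theorem~\ref{thm:random}(c).
\end{proof}

\section{Conclusion}
The singular values of individual abundance maps do not certify that a simplex-constrained {\sf LL1} model of comparable rank is accurate. The worst-case threshold lies at $\log M\asymp\sqrt L$, and for field-driven scenes the loss is given exactly by an approximation problem in one variable. The lower bounds are asymptotic and concern scenes with no imposed spatial smoothness. We have not measured the gap on real images. We also do not claim that the rate in Theorem~\ref{thm:worst}(a) is optimal above the threshold.

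\appendices

\section{Two Rounding Lemmas}

For $0<\eta\le1$, define the affine map $\mathcal A_\eta(x)=(1-\eta)x'+\eta\one/R$ on $\R^R$. Here $x'$ is $x$ with its last coordinate replaced by $1-\sum_{r<R}x_r$.

\begin{lemma}\label{lem:repair}
If $y\in\Delta$ and $|x-y|_\infty\le\eta/R^2$, then $\mathcal A_\eta(x)\in\Delta$ and $|\mathcal A_\eta(x)-y|_\infty\le\eta$.
\end{lemma}

\begin{proof}
We have $|x'-y|_\infty\le\eta/R$. So the coordinates of $\mathcal A_\eta(x)$ are nonnegative, sum to one, and differ from those of $y$ by at most $\eta/R+\eta(1-1/R)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $X$ be a scene with $X_r=P_r+N_r$, where $\operatorname{rank}P_r\le k$, $\gamma_2(N_r)\le\Gamma$ and $\Gamma\ge1$. For $0<\eta\le1$ there is a scene $\widehat X$, entrywise within $\eta$ of $X$, with ranks at most
\[
C\big(k+\Gamma^2\eta^{-2}\log(2IJ)\big).
\]
In particular, $\|S-\widehat X\|^2\le\|S-X\|^2+C\eta$ for every scene $S$.
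\end{lemma}

\begin{proof}
By the Johnson--Lindenstrauss lemma, $I+J$ vectors of norm at most $\sqrt\Gamma$ can be mapped to dimension $C\Gamma^2\eta^{-2}\log(2IJ)$ with all inner products changing by at most $\eta/R^2$. Apply this to a factorization of each $N_r$, add $P_r$, and apply $\mathcal A_\eta$ to every pixel. The last step multiplies the rank bound by at most $R$ and adds one.
\end{proof}

\section{Proof of Theorem \ref{thm:worst}(a)}\label{app:upper}

Let $X$ attain $e_L(S)$, let $0<\delta\le1/2$, and put $\Gamma=4\sqrt{RL}$.

{\it Step 1: An entire substitute for the projection.} The function $\rho(x)=\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$ is a probability density with mean $0$, variance $12$ and exponential type $1$. The Plancherel--P\'olya inequality \cite[Ch.~6]{Boas} gives $\int|\rho(x+iy)|\,dx\le e^{|y|}$. Let $\xi\in\R^R$ have independent coordinates with density $\rho$, and put $g(x)=\E\operatorname{Proj}_\Delta(x+\delta\xi)$. Then $g$ is $\Delta$-valued and $1$-Lipschitz. Since the projection is nonexpansive, Jensen's inequality gives
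\begin{equation}\label{eq:smooth}
|g(x)-y|^2\le|x-y|^2+12R\delta^2\qquad(y\in\Delta).
\end{equation}
Writing $g_r$ as a convolution shows that it is entire, with $|g_r(z)|\le\exp(\sum_k|\im z_k|/\delta)$. By Cauchy's estimates on the polydisc of radius $2\Gamma$, its Taylor coefficients satisfy $|c_\nu|\le e^{2R\Gamma/\delta}(2\Gamma)^{-|\nu|}$. Therefore
\begin{equation}\label{eq:gamma}
\max_k\gamma_2(X'_k)\le\Gamma\quad\Longrightarrow\quad\gamma_2(g_r(X'))\le2^Re^{2R\Gamma/\delta}.
\end{equation}

{\it Step 2: A partition into rectangles.} A rectangle $Q$ is a set of rows times a set of columns. Let $\|\cdot\|_Q$ be the root mean square over $Q$. If $\|S-X\|_Q>1$, discard $Q$. Otherwise $\|X\|_Q\le2$. A balanced SVD on $Q$ then gives $X_r(i,j)=a_{ri}^\top b_{rj}$ in $\R^L$, where the means of $|a_{ri}|^2$ and of $|b_{rj}|^2$ are at most $\sqrt L\|X_r\|_Q$.

Stack these vectors over $r$ into $a_i,b_j\in\R^{RL}$. By Markov's inequality, $|a_i|^2\le\Gamma$ for at least half of the rows, and $|b_j|^2\le\Gamma$ for at least half of the columns. Call the rectangle that they form {\it good}. The rest of $Q$ is a union of at most two rectangles, which we treat in the same way.

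Start from the whole image and stop after $k=\lceil7\log(1/\delta)\rceil$ rounds. There are at most $2^k\le2\delta^{-5}$ good rectangles. The untreated fraction of pixels is at most $(3/4)^k\le\delta^2$. On discarded and untreated pixels we use the constant $\one/R$, whose squared error is at most $1$ per pixel. On a discarded rectangle this is no worse than $X$.

{\it Step 3: Good rectangles.} The ball of radius $\sqrt\Gamma$ in $\R^{RL}$ has a $\delta^2/\sqrt\Gamma$-net of size at most $(3\Gamma/\delta^2)^{RL}$. Moving $a_i,b_j$ to the net changes $X$ into a tuple $X'$ with $|X'(i,j)-X(i,j)|\le2\delta^2$. Regard $g(X')$ as a scene indexed by pairs of net points, and apply \eqref{eq:gamma} and Lemma~\ref{lem:round} with $\eta=\delta^2$. The resulting maps have ranks at most
\[
Ce^{4R\Gamma/\delta}\delta^{-4}L\log(3\Gamma/\delta^2).
\]
By \eqref{eq:smooth}, their squared error exceeds that of $X$ by at most $C\delta^2$ in every pixel.

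Assembling the rectangles gives a scene with ranks at most $\exp(C_0\sqrt L/\delta)$ and error at most $e_L(S)+C\delta^2$. Take $\delta=C_0\sqrt L/\log M$. If this exceeds $1/2$, the claim follows from $E_M\le1$. \hfill$\square$

\section{Proofs of Theorem \ref{thm:complete} and Theorem \ref{thm:worst}(b)}\label{app:complete}

Recall that $\tanh$ maps the strip $|\im z|<\pi/4$ conformally onto the unit disc.

\subsection{Upper Bound in Theorem \ref{thm:complete}}
For $\sigma=0$, use the constant $m$. Otherwise take $\sigma'<\sigma$ and $g\in\mathcal B_{\sigma'}$. The coordinates of $h(t)=g(\sqrt L\operatorname{artanh}t)$ are bounded by $B=e^{\pi\sigma'\sqrt L/4}$ on the unit disc, and hence so are their Taylor coefficients. Put
\[
X=h\big((1-1/L)\,G/\sqrt L\big).
\]
This is a scene. Since $\gamma_2(G/\sqrt L)\le1$, we have $\gamma_2(X_r)\le B\sum_k(1-1/L)^k=BL$. Lemma~\ref{lem:round} with $\eta=1/L$ gives ranks at most $CB^2L^5$, which is below $M$ for large $L$.

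The function applied to $G$ converges to $g$ locally uniformly. By the central limit theorem, the error tends to $\E|F(Z)-g(Z)|^2$. Minimize over $g$ and let $\sigma'\uparrow\sigma$.

\subsection{Lower Bound in Theorem \ref{thm:complete}}
Let $X\in\mathcal S_M^*$ be optimal, and pass to a subsequence along which its error tends to $\liminf E_M^*$. Consider the Riesz product
\[
K_t(i,j)=\prod_{l=1}^L(1+tL\,u_{il}v_{jl}).
\]
The matrix $2^{-L}K_t$ is a Kronecker power of a normal $2\times2$ matrix with eigenvalues $1$ and $t$. So $\|K_t\|_{\op}=2^L$ for complex $|t|\le1$. By nuclear norm duality, the polynomial $h_r(t)=\langle X_r,K_t\rangle$ is bounded by $\sqrt M$ on the closed unit disc. For real $t\in[-1,1]$, the matrix $K_t$ is nonnegative with mean one, so $0\le h_r(t)\le1$. Hadamard's three-lines theorem now gives
\[
|h_r(\tanh z)|\le M^{2|\im z|/\pi}\qquad(|\im z|\le\pi/4).
\]
Since $1\pm\tanh w=e^{\pm w}/\cosh w$, replacing $z$ by $z/\sqrt L$ yields
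\begin{equation}\label{eq:strip}
\left|\frac{\langle X_r,e^{zG}\rangle}{\cosh^L(z/\sqrt L)}\right|\le\exp\Big(\frac{2\log M}{\pi\sqrt L}|\im z|\Big)\qquad(|\im z|\le\pi\sqrt L/4).
\end{equation}

The measures $(IJ)^{-1}\sum_{i,j}X_r(i,j)\delta_{G_{ij}}$ are nonnegative, and their sum over $r$ converges weakly to the Gaussian law. Along a further subsequence, each converges to a measure with a density $g_r$ relative to that law, and $g$ is $\Delta$-valued. The bound $\langle1,e^{xG}\rangle\le e^{x^2/2}$ for real $x$ gives uniform integrability. Passing to the limit in \eqref{eq:strip},
\[
\big|\E[g_r(Z)e^{zZ-z^2/2}]\big|\le e^{\sigma|\im z|}\qquad(z\in\mathbb C).
\]
The expectation is entire in $z$. On the real line it is the convolution of $g_r$ with the Gaussian density. So $\widehat g_r(\omega)e^{-\omega^2/2}$ is supported in $[-\sigma,\sigma]$, and therefore so is $\widehat g_r$. Thus $g\in\mathcal B_\sigma$ after a change on a null set.

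The function $w=F-g$ is bounded and continuous. Hence
\[
\|S-X\|^2\ge2\sum_r\langle S_r-X_r,w_r(G)\rangle-\|w(G)\|^2\longrightarrow\E|w(Z)|^2\ge\Phi(\sigma).
\]
This proves Theorem~\ref{thm:complete}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:worst}(b)}
Increasing $M$ if necessary, assume $2\log M/(\pi\sqrt L)\to\sigma<\infty$. Use the complete scene of dimension $L-1$ with the response \eqref{eq:clip}, padded with zeros if $R>2$. For $\tau\ge1$,
\begin{equation}\label{eq:tail}
\E(f_\tau(Z)-Z/\tau)^2\le2e^{-\tau^2/2},
\end{equation}
so $\limsup e_L\le e^{-\tau^2/2}$.

For $g\in\mathcal B_\sigma$, let $w(z)=2g_1(z)-1-z/\tau$ and $s=(\E w(Z)^2)^{1/2}$. The entire function
\[
W(z)=\E w(z+Z)=\E[w(Z)e^{zZ-z^2/2}]
\]
is bounded by $s\sqrt e$ on $|z|=1$, by Cauchy--Schwarz. It is bounded by $2e^{4\sigma\tau}+5$ on $|z|=4\tau$, and $|W(2\tau)|\ge1$. With $\theta=\log2/\log(4\tau)$, the three-circles theorem gives
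\[
0\le\theta\log(s\sqrt e)+(1-\theta)\log(2e^{4\sigma\tau}+5).
\]
Hence $s\ge e^{-C_\sigma\tau\log(4\tau)}$. Together with \eqref{eq:tail}, this gives $\Phi(\sigma)\ge e^{-C'_\sigma\tau\log\tau}$ for large $\tau$. This exceeds $Ae^{-\tau^2/2}$ once $\tau$ is large enough, and Theorem~\ref{thm:complete} finishes the proof. The same argument applies along any subsequence of $L$, which gives the last assertion of Theorem~\ref{thm:worst}. \hfill$\square$

\section{Proof of Proposition \ref{pro:sandwich}}\label{app:sandwich}

\subsection{Properties of the Random Field}
Let $\mu$ be the law of $G_{ij}$. For functions, $\|\cdot\|_p$ denotes the norm of $L^p(\mu)$. The density of $\mu$ is proportional to $(1-x^2/L)^{(L-3)/2}$. It is thus $1+o(1)$ times the Gaussian density on $[-T,T]$ whenever $T^4/L\to0$. Its even moments are at most the Gaussian ones, so $\mu(|x|>T)\le2e^{-T^2/2}$. Its total variation distance to the Gaussian law is $O(1/L)$ \cite{DF}. By rotation invariance, the entries in one row of $G$ are independent, and any two distinct entries of $G$ are independent.

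We use standard facts on spherical harmonics \cite[Ch.~2]{AH}. Let $N_j\le L^j$ be the dimension of the harmonics of degree $j$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$, so that $|P_j|\le1$ on $[-1,1]$. The polynomials $q_j(x)=\sqrt{N_j}P_j(x/\sqrt L)$ are orthonormal for $\mu$. By the Funk--Hecke formula, the integral operator $\mathsf K_\psi$ with kernel $\psi(\sqrt Lu^\top v)$, for the uniform probability measure on the sphere, has eigenvalues $\int\psi(x)P_j(x/\sqrt L)\,d\mu$.

Laplace's formula states that $P_j(t)=\E(t+i\sqrt{1-t^2}\,U)^j$, where $U$ is a coordinate of a uniform unit vector in $\R^{L-1}$. The base has modulus at most $\min\{1,|t|+|U|\}$, and $(\E|U|^p)^{1/p}\le C\sqrt{p/L}$. Hence
\begin{equation}\label{eq:geg}
|P_j(x/\sqrt L)|\le\Big(\frac{T+C\sqrt{D+1}}{\sqrt L}\Big)^{D+1}\qquad(j>D,\ |x|\le T\le\sqrt L).
\end{equation}

\begin{lemma}\label{lem:kernel}
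For bounded $\psi$ and $\ell=\log(2n)$,
\[
\E\|\psi(G)\|_{\op}^2\le4n^2\|\mathsf K_\psi\|_{\op}^2+32n\ell\|\psi\|_2^2+8\ell^2\|\psi\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
We apply Rudelson's argument \cite{Rud} twice. Let $w_1,\dots,w_n$ be bounded independent vectors in a Hilbert space. Put $x=\E\|\sum w_i\otimes w_i\|_{\op}$, $y=\|\sum\E w_i\otimes w_i\|_{\op}$ and $z=\E\max_i|w_i|^2$. The matrix Khintchine inequality \cite[Ch.~4]{Tropp} states that $\E\|\sum\varepsilon_iA_i\|_{\op}\le(2\ell\|\sum A_i^2\|_{\op})^{1/2}$ for symmetric $n\times n$ matrices and independent random signs. The $w_i$ span at most $n$ dimensions. So symmetrization and Cauchy--Schwarz give $x\le y+2\sqrt{2\ell zx}$, and thus
\begin{equation}\label{eq:rud}
x\le2y+8\ell z.
\end{equation}

First apply \eqref{eq:rud} to the functions $u\mapsto\psi(\sqrt Lu^\top v_j)$. Their Gram matrix $H$ satisfies $\E\|H\|_{\op}\le2n\|\mathsf K_\psi\|_{\op}^2+8\ell\|\psi\|_2^2$.

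Next condition on the $v_j$. The rows $w_i$ of $\psi(G)$ are then independent with second moment matrix $H$. So
\[
\E\|\psi(G)\|_{\op}^2\le2n\E\|H\|_{\op}+8\ell\,\E\max_i|w_i|^2 .
\]
Unconditionally, $|w_i|^2$ is a sum of $n$ independent terms in $[0,B]$, with $B=\|\psi\|_\infty^2$. Since $e^t\le1+2t$ on $[0,1]$, we get $\E e^{|w_i|^2/B}\le e^{2n\|\psi\|_2^2/B}$. Therefore $\E\max_i|w_i|^2\le2n\|\psi\|_2^2+B\log n$, and the lemma follows.
\end{proof}

\subsection{Upper Bound}
Write $D=D_b$ and $T=T_b$, and note that $D=O(\sqrt{\log n})$. Let $p$ attain $\Psi(D,T)$. Define the scene $X$ to be $p(G_{ij})$ where $|G_{ij}|\le T$, and $m$ elsewhere. Its error has mean at most $\Psi(D,T)+O(1/L+n^{b-1})$ and variance $O(n^{-2})$.

The matrix $p_r(G)$ has rank at most $2L^D\le2n^b$. With probability tending to one, $\max|G_{ij}|\le\sqrt{6\log n}$, and by the Chernoff bound every row has at most $4n^b$ entries with $|G_{ij}|>T$. Chebyshev's extremal inequality gives $|p_r(x)|\le(2|x|/T)^D$ for $|x|\ge T$. So all entries of $X_r-p_r(G)$ are at most $n^{o(1)}$ in modulus. Since $\gamma_2$ is at most the largest row norm,
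\[
\gamma_2(X_r-p_r(G))^2\le n^{b+o(1)}.
\]
Lemma~\ref{lem:round} with $\eta=1/\log n$ gives ranks at most $n^{b+o(1)}\le M$, as required.

\subsection{Lower Bound}
The next lemma is deterministic. Given $D$ and $T\le\sqrt L$, divide $[-T,T]$ into cells $I_k$ of equal length $h$. Put
\[
\varphi_k=1_{I_k}/\mu(I_k),\qquad\psi_k=\varphi_k-\Pi_D\varphi_k,
\]
where $\Pi_D$ is the orthogonal projection in $L^2(\mu)$ onto polynomials of degree at most $D$. The eigenvalues of $\mathsf K_{\psi_k}$ vanish for $j\le D$. For $j>D$ they are averages of $P_j(x/\sqrt L)$ over $I_k$. So $\|\mathsf K_{\psi_k}\|_{\op}$ is at most the right side of \eqref{eq:geg}.

\begin{lemma}\label{lem:regress}
Let $\eta\le1/(4R^2)$ and $\max\{h,hD^2/T\}\le\eta$. Suppose that a scene $X$ satisfies, for all $r$ and $k$,
\begin{equation}\label{eq:tests}
|\langle1,\varphi_k(G)\rangle-1|\le\eta,\qquad|\langle X_r,\psi_k(G)\rangle|\le\eta .
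\end{equation}
Then $\|S-X\|^2\ge\Psi(D,T)-C(\eta+1/L)$, where $C$ depends only on $R$ and $F$.
\end{lemma}

\begin{proof}
Let $\bar x_k,\bar s_k\in\Delta$ be the averages of $X$ and $S$ over the pixels with $G_{ij}\in I_k$. Define
\[
p_r=\sum_{j\le D}\langle X_r,q_j(G)\rangle\,q_j .
\]
Then $\int p_r\varphi_k\,d\mu=\langle X_r,(\Pi_D\varphi_k)(G)\rangle$. By \eqref{eq:tests}, this is within $2\eta$ of the $r$-th coordinate of $\bar x_k$.

Let $B=\max_r\max_{[-T,T]}|p_r|$. By Markov's polynomial inequality, $p_r$ varies by at most $hD^2B/T\le\eta B$ on a cell. Hence $B\le1+2\eta+\eta B$, so $B\le2$ and $|p(x)-\bar x_k|_\infty\le4\eta$ on $I_k$. By Lemma~\ref{lem:repair}, the polynomial $\tilde p=\mathcal A_{4R^2\eta}\circ p$ maps $[-T,T]$ into $\Delta$ and is within $C\eta$ of $\bar x_k$ on $I_k$. Also $F$ is within $C\eta$ of $\bar s_k$ on $I_k$. Jensen's inequality gives
\[
\|S-X\|^2\ge(1-\eta)\sum_k\mu(I_k)|\bar s_k-\bar x_k|^2\ge\int_{-T}^T|F-\tilde p|^2d\mu-C\eta .
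\]
Replacing $\mu$ by the Gaussian law costs $O(1/L)$.
\end{proof}

Now take $D=D_{b'}$, $T=T_{b'}$, $\eta=1/\log n$ and $h\in[\eta^2/2,\eta^2]$. The conditions on $h$ hold for large $n$, and there are $n^{o(1)}$ cells. The density estimate gives
\[
\|\psi_k\|_2^2\le\|\varphi_k\|_2^2=\|\varphi_k\|_\infty\le n^{1-b'+o(1)}.
\]
Since $\sum_{j\le D}q_j^2\le2L^D\le2n^{b'}$, Cauchy--Schwarz gives $\|\Pi_D\varphi_k\|_\infty\le n^{1/2+o(1)}$. Since $L^{D+1}>n^{b'}$ and $D=O(\sqrt{\log n})$, inequality \eqref{eq:geg} gives $\|\mathsf K_{\psi_k}\|_{\op}\le n^{-b'/2+o(1)}$. Lemma~\ref{lem:kernel} now yields, uniformly in $k$,
\[
\E\|\psi_k(G)\|_{\op}^2\le n^{2-b'+o(1)}.
\]

Because $b'>\beta$, Markov's inequality and a union bound show that $\|\psi_k(G)\|_{\op}\le\eta n/\sqrt M$ for all $k$, with probability tending to one. On this event, the second condition in \eqref{eq:tests} holds for all $X\in\mathcal S_M^*$ simultaneously. The first condition also holds with probability tending to one, since $\langle1,\varphi_k(G)\rangle$ has mean $1$ and variance at most $n^{-2}\|\varphi_k\|_2^2\le1/n$. Lemma~\ref{lem:regress} completes the proof. \hfill$\square$

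\section{Proof of Theorem \ref{thm:random}}\label{app:random}

\begin{lemma}\label{lem:psi}
Let $T\to\infty$. (i) If $D/T\to\sigma<\infty$, then $\Psi(D,T)\to\Phi(\sigma)$. (ii) If $D$ is fixed, then $\Psi(D,T)=V-(2\kappa_D+o(1))/T$.
\end{lemma}

\begin{proof}
(i) For an admissible $p$, the function $p_r(T\sin w)$ is a trigonometric polynomial of degree at most $D$, bounded by $1$ on $\R$. It is therefore bounded by $e^{D|\im w|}$ on $\mathbb C$. So $|p_r(z)|\le e^{\sigma|\im z|+o(1)}$ locally uniformly. By Montel's theorem, any sequence of minimizers has a subsequence converging to an element of $\mathcal B_\sigma$. Dominated convergence gives $\liminf\Psi\ge\Phi(\sigma)$.

For the reverse inequality, use $p=m$ if $\sigma=0$. Otherwise take $g\in\mathcal B_{\sigma'}$ with $\sigma'<\sigma$, and fix $\theta>0$ with $\sigma'\sinh\theta<\sigma\theta$. The function $g_r(T\,\cdot)$ is bounded by $e^{\sigma'T\sinh\theta}$ on the Bernstein ellipse with parameter $e^\theta$. So its Chebyshev truncation of degree $D$ has uniform error on $[-1,1]$ at most
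\[
2e^{\sigma'T\sinh\theta-D\theta}/(e^\theta-1)\longrightarrow0 .
\]
Lemma~\ref{lem:repair} makes this approximant $\Delta$-valued at vanishing cost. Minimize over $g$ and let $\sigma'\uparrow\sigma$.

(ii) Write $p(x)=q(x/T)$. Then $q$ ranges over the compact set of polynomials of degree at most $D$ with $q([-1,1])\subset\Delta$. Uniformly over this set, Taylor expansion gives
\[
\E\big[|F(Z)-q(Z/T)|^2\,1_{|Z|\le T}\big]=V+|m-q(0)|^2-\frac{2a^\top q'(0)}T+O(T^{-2}).
\]
A maximizer for $\kappa_D$ gives the upper bound. Minimizers must have $q(0)\to m$, so compactness gives $\limsup a^\top q'(0)\le\kappa_D$. This is the lower bound.
\end{proof}

Parts (a) and (b) follow from Proposition~\ref{pro:sandwich} and Lemma~\ref{lem:psi} by letting $b\uparrow\beta$ and $b'\downarrow\beta$. In (a), we use $D_b/T_b\to b/(\lambda\sqrt{2(1-b)})$ and the continuity of $\Phi$. In (b), we have $D_b=D_{b'}=\lfloor\beta/\alpha\rfloor$ for $b,b'$ near $\beta$ and large $n$, and $1/\log n=o(1/T_b)$.

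For (c), the constant $m$ gives $E_M\le V+o(1)$. For the lower bound, fix $D$ with $\alpha(D+1)\ge1$, and fix $T,\eta,h$ as in Lemma~\ref{lem:regress}. Then $\|\mathsf K_{\psi_k}\|_{\op}^2=O(1/n)$ by \eqref{eq:geg}. The moments of $\mu$ converge to the Gaussian ones, so $q_0,\dots,q_D$ have bounded coefficients and $\|\psi_k\|_4=O(1)$.

Let $W=\psi_k(G)$. Expanding the trace according to which indices coincide gives
\[
\E\operatorname{tr}\big[(W^\top W)^2\big]\le n^4\operatorname{tr}\mathsf K_{\psi_k}^4+2n^3\|\psi_k\|_2^4+n^2\|\psi_k\|_4^4=O(n^3),
\]
because $\operatorname{tr}\mathsf K_{\psi_k}^4\le\|\mathsf K_{\psi_k}\|_{\op}^2\|\psi_k\|_2^2$. For $X\in\mathcal S_M^*$, the Schatten $4/3$-norm of $X_r$ is at most $\|X_r\|_*^{1/2}\|X_r\|_F^{1/2}\le M^{1/4}n$. By H\"older's inequality,
\[
\E\sup_{X\in\mathcal S_M^*}|\langle X_r,W\rangle|=O\big((M/n)^{1/4}\big)\longrightarrow0 .
\]
The number of cells is fixed, so \eqref{eq:tests} holds for all $X\in\mathcal S_M^*$ with probability tending to one. On that event, $E_M^*\ge\Psi(D,T)-C(\eta+1/L)$. Let $\eta\to0$ and then $T\to\infty$. Lemma~\ref{lem:psi} gives $\Psi(D,T)\to V$. \hfill$\square$

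\begin{thebibliography}{99}

\bibitem{DL08} L. De Lathauwer, ``Decompositions of a higher-order tensor in block terms---Part II: Definitions and uniqueness,'' {\it SIAM J. Matrix Anal. Appl.}, vol. 30, 2008.

\bibitem{Qian17} Y. Qian, F. Xiong, S. Zeng, J. Zhou, and Y. Y. Tang, ``Matrix-vector nonnegative tensor factorization for blind unmixing of hyperspectral imagery,'' {\it IEEE Trans. Geosci. Remote Sens.}, vol. 55, 2017.

\bibitem{DD20} I. Domanov and L. De Lathauwer, ``On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms,'' arXiv:1808.02423.

\bibitem{DFZ} M. Ding, X. Fu, and X.-L. Zhao, ``Fast and structured block-term tensor decomposition for hyperspectral unmixing,'' arXiv:2205.03798.

\bibitem{KIP14} R. Kannan, M. Ishteva, and H. Park, ``Bounded matrix factorization for recommender system,'' {\it Knowl. Inf. Syst.}, vol. 39, 2014.

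\bibitem{SN20} G.-J. Song and M. K. Ng, ``Nonnegative low rank matrix approximation for nonnegative matrices,'' {\it Appl. Math. Lett.}, vol. 105, 2020.

\bibitem{VGL} O. Vu Thanh, N. Gillis, and F. Lecron, ``Bounded simplex-structured matrix factorization: Algorithms, identifiability and applications,'' arXiv:2209.12638.

\bibitem{Bud} S. Budzinskiy, ``Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors,'' arXiv:2308.16097.

\bibitem{Raz} A. A. Razborov, ``Quantum communication complexity of symmetric predicates,'' {\it Izv. Math.}, vol. 67, 2003.

\bibitem{She} A. A. Sherstov, ``The pattern matrix method,'' {\it SIAM J. Comput.}, vol. 40, 2011.

\bibitem{GS} A. G\'al and R. Syed, ``Upper bounds on communication in terms of approximate rank,'' ECCC Report TR19-006, 2019.

\bibitem{LS} T. Lee and A. Shraibman, ``An approximation algorithm for approximation rank,'' arXiv:0809.2093.

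\bibitem{Mela} J.-F. M\'ela, ``Mesures $\varepsilon$-idempotentes de norme born\'ee,'' {\it Studia Math.}, vol. 72, 1982.

\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, ``Linearized two-layers neural networks in high dimension,'' {\it Ann. Statist.}, vol. 49, 2021.

\bibitem{Boas} R. P. Boas, {\it Entire Functions}. Academic Press, 1954.

\bibitem{DF} P. Diaconis and D. Freedman, ``A dozen de Finetti-style results in search of a theory,'' {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 23, 1987.

\bibitem{AH} K. Atkinson and W. Han, {\it Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem{Rud} M. Rudelson, ``Random vectors in the isotropic position,'' {\it J. Funct. Anal.}, vol. 164, 1999.

\bibitem{Tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' {\it Found. Trends Mach. Learn.}, vol. 8, 2015.

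\end{thebibliography}
\end{document}
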